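\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Separating homophily from preferential recruitment\\ with three coupons and exponential waiting times\\ on bounded-degree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In respondent-driven sampling (RDS), recruits often resemble their recruiters. The cause may be homophily in the hidden network or a preference for recruiting similar contacts. Without a model for recruitment, the data generally cannot tell these apart. We show that they can under a standard continuous-time model, with no added survey questions and no change to the protocol. We assume that recruitment along each tie takes an exponential time, whose unknown rate is a symmetric function of the two subjects' categorical traits and lies in a fixed positive range. Each subject has at least three coupons, and seeds are a vanishing fraction of the sample. Then the recruitment tree and times from one study consistently estimate the number of ties of each type that touch the sample, per subject, including ties never used for recruitment. They also estimate the recruitment rate for every type of tie that is not rare. The result holds uniformly over all networks with a given maximum degree, however clustered. When no type of tie is rare, the clustering coefficient around the sample is estimated as well. The proof uses rapid bursts of recruitment to remove the effect of competition among recruiters. Our error bound decreases only logarithmically, and we show that restrictions on seeds and degrees are both needed.
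\\[1em]
\textbf{Keywords:} differential recruitment, hidden population, identification, link-tracing, point process, social network
\end{abstract}

\section{Introduction}

The spread of an infection through a hidden population depends on who is connected to whom. For people who inject drugs and other stigmatized groups, the only available view of these connections often comes from respondent-driven sampling (RDS) \citep{Heck}. In an RDS study, each participant is handed a few coupons, commonly three, and passes them to acquaintances. The study records whose coupon each new participant brought, and when. It does not record the ties along which no coupon passed.

When recruits resemble their recruiters, there are two explanations. Under \emph{homophily}, the available contacts were already similar. Under \emph{preferential recruitment}, the similar contacts were more likely to be chosen. The first is a fact about the population that matters for epidemic models, while the second is a source of bias in the survey \citep{TG}. \citet{CAZL} defined both on the subgraph surrounding the sample and proved that, outside degenerate cases, the data determine neither. Their argument places no probability model on recruitment. They noted that assumptions on the network and on recruitment dynamics might restore point identification.

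Later work has mostly addressed the problem by collecting more information. \citet{BG} and \citet{Rein} estimate preferences from respondents' reports of their contacts' traits, building on \citet{Lu}. \citet{Vis} have the investigator choose recruits at random from lists of contacts. \citet{Verd} add survey questions to measure clustering.

Another line of work uses the recruitment times. \citet{Craw} places an independent exponential clock on every tie, with a common rate, and samples from a posterior distribution for the rate and the hidden subgraph. Related models underlie \citet{CCK} and \citet{CWH}. On a tree, it is easy to see why times should help. A recruiter with a few eager contacts runs out of them sooner than one with many reluctant contacts. This is the principle of removal sampling \citep{Moran}. For epidemics, \citet{CM} estimate rates from early infections on locally tree-like graphs.

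Real networks have cycles, and then a recruiter also loses contacts to other recruiters. Such competition is unobserved and makes contacts look more eager than they are. If similar people share more friends, it imitates a preference for similar people. A competitor may also be anywhere in the recruitment tree. Methods that learn the graph itself require many cascades on the same vertices \citep{NS}, whereas an RDS study supplies one, cut short by coupon limits. We know of no earlier consistency theorem for homophily or preference from ordinary RDS data that allows unrestricted competition.

In this paper we prove one (Theorem~\ref{thm:main}). We let the rate in the model of \citet{Craw} depend symmetrically on the traits at the two ends of a tie. With bounded degrees, at least three coupons, and a vanishing fraction of seeds, one study consistently estimates the composition of the ties touching the sample and the rate of each common type of tie. No random graph model, mixing condition, or limit on the sampling fraction is needed, and the estimator does not use reported degrees.

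The estimator examines \emph{bursts}, which are subtrees recruited in quick succession. We show that competition within a burst can be measured by comparing different orders of recruitment. Competition from outside cannot be measured in this way, but for suitable bursts its total stays bounded as the burst grows, so the share of a typical leaf vanishes. The idea of reading the size of a graph cut from changes in the speed of a cascade appears in \citet{MS}, who use it to find vertices of very high degree.

\section{Preliminaries}

\subsection{Basic assumptions}

\begin{assumption}\label{a:net}
The population network is a finite simple undirected graph $G=(V,E)$ with all degrees at most $\Delta$, where $\Delta\ge2$. Each vertex $v$ has a trait $Z_v\in\{1,\dots,q\}$.
\end{assumption}
\noindent The graph and the arrangement of traits are otherwise arbitrary. A trait may encode several categorical covariates.

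\begin{assumption}\label{a:prot}
A nonempty set $M$ of seeds is enrolled at time $0$. Every subject receives $c\ge3$ coupons on enrollment and spends one on each recruit. Coupons do not expire, and nobody is enrolled twice.
\end{assumption}

\begin{assumption}\label{a:time}
While $u$ holds a coupon and its neighbor $v$ is not enrolled, $u$ recruits $v$ at rate $\lambda_{Z_uZ_v}$, independently across ties. The unknown rates satisfy $\lambda_{ab}=\lambda_{ba}\in[\lambda_0,1]$ for some $\lambda_0>0$.
\end{assumption}
\noindent The upper bound fixes the unit of time. We write $\lambda(u,v)=\lambda_{Z_uZ_v}$ for adjacent vertices and $\lambda(u,v)=0$ otherwise.

\subsection{The structure of RDS data}

We imagine the process running until no more recruitment is possible. Let $t_v$ be the enrollment time of $v$, with $t_v=\infty$ if $v$ is never enrolled. The study stops at the time $\tau$ of the $n$th enrollment, counting seeds. If recruitment dies out earlier, $\tau=\infty$.

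\begin{defn}[Observed data]
Let $V_R$ be the set of subjects enrolled by time $\tau$, and let $R=V_R\setminus M$. The data are the forest $G_R$ recording who recruited whom in $V_R$, together with these subjects' enrollment times, traits and degrees $d_i$.
\end{defn}

\begin{defn}[Ties touching the sample]
$E_{SU}$ is the set of edges of $G$ with at least one endpoint in $V_R$, and $E_S$ is the set with both endpoints in $V_R$.
\end{defn}
\noindent Thus $E_{SU}$ is the edge set of the augmented recruitment-induced subgraph of \citet{CAZL}.

\section{Definitions and inferential targets}

\subsection{Homophily}

The \emph{type} of an edge $\{u,v\}$ is the unordered pair $\{Z_u,Z_v\}$.

\begin{defn}[Tie densities]
The tie density $e_{ab}$ is the number of edges of type $\{a,b\}$ in $E_{SU}$, divided by $n$.
\end{defn}
\noindent These are random, because they describe the part of the network that the study happened to reach. They determine the share of concordant ties and, for a binary trait, the assortativity coefficient \citep{New}:
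\[
H=\frac{\sum_a e_{aa}}{\sum_{a\le b}e_{ab}},\qquad
\rho=\frac{4e_{11}e_{22}-e_{12}^2}{(2e_{11}+e_{12})(2e_{22}+e_{12})}.
\]
The index $h$ of \citet{CAZL} is a positive multiple of $H$ minus a baseline, the concordant share among all potential ties. Their proof of non-identification changes $H$ and holds everything else fixed, so $H$ is the quantity they show to be undetermined. The baseline and the multiplier depend on the number of distinct unsampled neighbors, which we do not estimate.

\subsection{Preferential recruitment}

\begin{defn}[Preference ratio]
For $a\ne b$, the preference ratio is $\phi_{ab}=\lambda_{aa}/\lambda_{ab}$.
\end{defn}
\noindent A recruiter with trait $a$ is $\phi_{ab}$ times as likely to choose a given available contact with trait $a$ as one with trait $b$. For a binary trait, symmetry of the rates imposes no relation between $\phi_{12}$ and $\phi_{21}$. Both in-group preference and a shared preference for one group are therefore allowed.

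The index $p$ of \citet{CAZL} averages, over recruitments, the indicator of a concordant recruit minus the concordant share $x$ of the recruiter's available contacts. For a binary trait, such a term has conditional mean $(\phi-1)x(1-x)/\{1+(\phi-1)x\}$, where $\phi$ is the recruiter's preference ratio. So $\phi$ gives the direction of each recruiter's contribution to $p$.

\section{Identification}

Throughout, we write
\[
L=\log(n/|M|),\qquad \delta=L^{-1/7}.
\]

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{a:net}--\ref{a:time} hold. There are constants $C$ and $L_0$, depending only on $\Delta$, $q$ and $\lambda_0$, such that the following is true whenever $L\ge L_0$. With probability at least $1-\exp(-\sqrt L/5)$, the estimators in Definition~\ref{d:est} satisfy, for all traits $a$ and $b$,
\[
|\hat e_{ab}-e_{ab}|\le C\delta,
\qquad\text{and}\qquad
|\hat\lambda_{ab}-\lambda_{ab}|\le \frac{C\delta}{e_{ab}}\quad\text{if } e_{ab}\ge\delta .
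\]
\end{thm}
\noindent All proofs are in the Appendix. The estimators do not require knowledge of $\Delta$, $\lambda_0$ or $|V|$. The network and the seeds may change arbitrarily with $n$, and consistency follows as soon as $|M|/n\to0$.

Define the clustering coefficient around the sample as the proportion of two-edge paths meeting $V_R$ whose endpoints are adjacent in $G$.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:main}, there are estimators with the following properties, with the same probability.
\begin{enumerate}
\item[(a)] $|E_{SU}|/n$ and $|E_S|/n$ are estimated with error at most $C\delta$. If the study enrolls $n$ subjects, so is $H$.
\item[(b)] Fix $\alpha>0$, and let $C$ and $L_0$ depend also on $\alpha$. If every $e_{ab}$ is at least $\alpha$, then the preference ratios, the clustering coefficient around the sample, and (for $q=2$) $\rho$ are estimated with error at most $C\delta$.
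\end{enumerate}
\end{cor}

Neither the condition on seeds nor the condition on degrees can simply be dropped, even when degrees are reported.

\begin{prop}\label{p:limits}
Let $q=2$, $c=3$ and $\lambda_0=1/2$.
\begin{enumerate}
\item[(a)] For any $1\le|M|<n$, there are two networks with degrees at most $2$ for which the data have the same law, but $e_{12}$ differs by $2\lfloor(|M|-1)/4\rfloor/n$.
\item[(b)] Let $d\ge12$ be a multiple of $3$. There are two models with one seed and maximum degree $d+1$, one with $H=1/3$ and $\phi_{12}=\phi_{21}=2$, and the other with $H=2/3$ and $\phi_{12}=\phi_{21}=1/2$, whose data laws are within $\sqrt{72n}/d$ in total variation.
\end{enumerate}
\end{prop}

\section{Estimation from bursts of recruitment}

The estimator uses a maximum burst size $K$, a time scale $\eps$, and a tolerance $\eta$:
\[
K=\lfloor L^{3/7}\rfloor,\qquad \eps=e^{-\sqrt L},\qquad \eta=\eps^{1/4}.
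\]
Propositions \ref{p:burst}--\ref{p:good} are stated under Assumptions \ref{a:net}--\ref{a:time}, for $L\ge L_0$.

\subsection{Patterns and bursts}

\begin{defn}[Pattern]
A pattern $T$ is a tree with root $0$ and $k\ge1$ edges, in which each vertex $x$ has a trait $z_x$ and at most $c$ children. A vertex with exactly $c$ children is \emph{full}. With $\pi(x)$ denoting the parent of $x$, the weight of $T$ is $\omega(T)=\prod_{x\ne0}\lambda_{z_{\pi(x)}z_x}$. A \emph{stage} is a set of vertices that contains $0$ and is closed under taking parents.
\end{defn}

\begin{defn}[Embedding]
An embedding of $T$ at $i\in R$ is an injective map $f:T\to V$ that preserves traits, maps edges to edges, and has $f(0)=i$ and $t_{f(x)}>t_i$ for $x\ne0$. For a function $\xi$ of the embedding, put
\[
\av{\xi}_T=\frac{\omega(T)}{n}\sum_{i\in R}\ \sum_{f\text{ at }i}\xi(f),\qquad B(T)=\av{1}_T .
\]
\end{defn}
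\noindent An embedding is a way in which $T$ could be recruited starting from $i$. There are at most $\Delta^k$ embeddings at $i$, so $B(T)\le\Delta^k$.

Each embedding comes with three kinds of hidden rate, evaluated immediately after $t_i$:
\begin{itemize}
\item the \emph{internal rate} $\ell_{xy}=\lambda(f(x),f(y))$;
\item the \emph{external competition} $\kappa_x=\sum_u\lambda(u,f(x))$, summed over coupon holders $u\ne i$;
\item the \emph{outward rate} $o_x=\sum_u\lambda(f(x),u)$, summed over unenrolled $u\notin f(T)$.
\end{itemize}
For a stage $A$, define
\begin{equation}\label{eq:m}
m(A)=\sum_{x\notin A}\kappa_x+\sum_{\substack{y\in A\text{ with fewer than}\\ c\text{ children in }A}}\Big(\sum_{x\notin A}\ell_{yx}+\ind{y\text{ is full}}\,o_y\Big).
\end{equation}
Suppose $f(A)$ has just been recruited as $T$ prescribes. Then $m(A)$ is the rate at which either another vertex of $f(T)$ is recruited, or a coupon needed to finish $T$ is spent elsewhere. Note that $m(T)=0$.

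\begin{defn}[Burst statistics]
Number the vertices of $T$ as $0,\dots,k$, with parents before children. A \emph{burst} is an embedding $f$ such that $f(\pi(x))$ recruits $f(x)$ for every $x\ne0$, and every scaled gap $g_x=(t_{f(x)}-t_{f(x-1)})/\eps$ lies in $(0,1)$. Let $R'$ consist of the non-seeds among the first $n-\lceil n\sqrt\eps\,\rceil$ subjects. Summing over bursts in $G_R$ that are rooted in $R'$, put
\[
\hat B(T)=\frac1{n\eps^k}\sum 1,\qquad
\hat m_T(A)=\frac1{n\eps^k}\sum\frac{12}{\eps}\Big(\frac12-g_j\Big).
\]
For $\hat B(T)$ we fix any numbering. For a stage $A\ne T$ we fix one with $A=\{0,\dots,j-1\}$. We set $\hat m_T(T)=0$.
\end{defn}
\noindent These statistics are observable, since a copy of $T$ in $G_R$ is automatically an embedding.

\begin{prop}\label{p:burst}
With probability at least $1-\eps^{1/5}/3$, every pattern $T$ with at most $K$ edges and every stage $A$ satisfy
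\[
|\hat B(T)-B(T)|\le\eta,\qquad |\hat m_T(A)-\av{m(A)}_T|\le\eta .
\]
\end{prop}

\subsection{Competition within a burst}

Two vertices of $T$ are \emph{incomparable} if neither is an ancestor of the other. A \emph{probe} is a leaf $w$ whose parent $v$ is not full. Its type is $\{z_v,z_w\}$. If $y$ is a proper ancestor of $v$ that is not full, let $T_y$ be the pattern obtained by making $w$ a child of $y$ instead of $v$.

\begin{prop}\label{p:alg}
(a) Let $x$ and $y$ be incomparable, and let $A$ consist of the proper ancestors of $x$ or $y$. Then
\begin{equation}\label{eq:kink}
2\ell_{xy}=m(A\cup\{x\})+m(A\cup\{y\})-m(A)-m(A\cup\{x,y\}).
\end{equation}
(b) Let $w$ be a probe of type $\{a,b\}$ with parent $v$, and define
\begin{equation}\label{eq:D}
D(T,w)=\av{m(T\setminus\{w\})}_T
-\sum_{\substack{y\text{ not full,}\\ \text{incomparable with }w}}\av{\ell_{yw}}_T
-\sum_{\substack{y\text{ not full,}\\ \text{proper ancestor of }v}}\av{\ell_{vw}}_{T_y}.
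\end{equation}
Then
\begin{equation}\label{eq:key}
D(T,w)=\lambda_{ab}B(T)+\av{\kappa_w}_T .
\end{equation}
\end{prop}

Part (a) detects ties that no coupon crosses. It is here that the third coupon is needed. Since $v$ and $w$ are incomparable in $T_y$, part (a) writes every term of \eqref{eq:D} in terms of averages of $m$. Replacing those averages by the statistics $\hat m$ defines $\hat D(T,w)$.

Because $\kappa_w\ge0$, equation \eqref{eq:key} shows that every ratio $D(T,w)/B(T)$ is an upper bound for $\lambda_{ab}$, on every network. We take the smallest bound that can be estimated reliably.

\begin{defn}[Estimators]\label{d:est}
Let $\hat\lambda_{ab}$ be the minimum of $\hat D(T,w)/\hat B(T)$ over patterns $T$ with at most $K$ edges and $\hat B(T)\ge\sqrt\eta$, and over probes $w$ of type $\{a,b\}$ in $T$. The minimum of the empty set is $\infty$. Let $\hat B_{ab}$ be the sum of $\hat B(T)$ over the one-edge patterns of type $\{a,b\}$, of which there are two if $a\ne b$ and one otherwise. Put $\hat e_{ab}=\hat B_{ab}/\hat\lambda_{ab}$ if $\hat\lambda_{ab}>0$, and $\hat e_{ab}=0$ otherwise.
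\end{defn}

\subsection{Competition from outside a burst}

It remains to show that one of the bounds is nearly exact. Let $T^z$ be the pattern formed by giving the root of $T$ a new parent with trait $z$.

\begin{prop}\label{p:ext}
With probability at least $1-\eps^{1/5}/3$, every pattern with at most $K-1$ edges satisfies
\[
\sum_{x\ne0}\av{\kappa_x}_T\le\sum_{z=1}^qB(T^z)+\eta .
\]
\end{prop}
\noindent Informally, an opportunity to recruit a pattern can be lost to a competitor only once, so the losses cannot outnumber the opportunities. Since $B$ grows at most exponentially with size, adding ancestors repeatedly leads to a pattern for which the right side is a bounded multiple of $B(T)$. If that pattern has many probes, one of them faces little external competition. We show that either such a pattern exists, or competition was rare to begin with.

\begin{prop}\label{p:good}
With probability at least $1-2\eps^{1/5}/3$, the following holds for every type with $e_{ab}\ge\delta$. Some pattern $T$ with at most $K$ edges has a probe $w$ of type $\{a,b\}$ such that
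\[
B(T)\ge2\sqrt\eta,\qquad \frac{\av{\kappa_w}_T}{B(T)}\le\frac{C\delta}{e_{ab}},
\]
where $C$ depends only on $\Delta$, $q$ and $\lambda_0$.
\end{prop}

\section{Discussion}

\citet{CAZL} showed that many networks, with very different homophily, are compatible with the data from one study. Theorem~\ref{thm:main} does not contradict this. It shows that under Assumptions \ref{a:net}--\ref{a:time}, with few seeds and a large sample, the times single out the composition of the ties touching the sample. The network itself need not be recovered. Taking $c>\Delta$ removes the coupon limit, so the theorem also applies to a susceptible--infected epidemic whose transmission tree and times are observed on an unknown bounded-degree graph.

The theorem is a result about identification. Its error bound gives no useful guarantee for a study of a few hundred people. The slow rate comes from the use of large bursts, which are rare, and we do not know whether it is unavoidable. The conclusions also concern the ties touching the sample, since an arbitrary network may be quite different elsewhere.

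Assumption~\ref{a:time} is substantive. We require exact times, recruiters who do not lose interest, and preferences that act through recorded traits. Where these conditions are doubtful, the bounds of \citet{CAZL} remain appropriate. Within the model, the cases of two coupons and of asymmetric rates remain open. Both would require a replacement for \eqref{eq:kink}.

\section*{Appendix: Proofs}

Constants $C,C_1,C_2$ depend only on $\Delta$, $q$ and $\lambda_0$, and $C$ may change from line to line. We take $L$ large in terms of the same quantities. Since $K=o(\sqrt L)$, $K\sqrt L=o(L)$ and $n\ge e^L$, we may use
\begin{equation}\label{eq:scales}
e^{CK}\le\eps^{-1/100},\qquad \eps^{-K-2}\le\sqrt n,\qquad |M|/n\le\eps .
\end{equation}
Up to isomorphism there are at most $(4q)^s$ patterns with at most $s$ vertices. Hence there are at most $e^{CK}$ pairs $(T,A)$ in which $T$ has at most $K$ edges.

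We construct the process from independent Poisson processes of rate $\lambda(u,v)$, one for each directed edge $(u,v)$. At a point on $(u,v)$, $u$ recruits $v$ if $u$ holds a coupon and $v$ is not enrolled. Let $\mathcal F_t$ be the history up to time $t$. We use the Mecke formula \citep[Chapter~4]{LP}: for a Poisson process $\Pi$ with diffuse intensity $\nu$ and measurable $F\ge0$,
\[
\E\sum_{x_1,\dots,x_k\in\Pi\text{ distinct}}F(x_1,\dots,x_k;\Pi\setminus\{x_1,\dots,x_k\})
=\int\E F(x_1,\dots,x_k;\Pi)\,d\nu^k .
\]

\begin{proof}[Proof of Proposition \ref{p:burst}]
Fix a numbered pattern with $k\le K$ edges, and write $m_j=m(\{0,\dots,j-1\})$. Then $m_j\le Ck$. Let $\chi(g)$ be either $1$ or $12(1/2-g_j)/\eps$, so that $|\chi|\le6/\eps$.

\emph{Step 1: a local substitute for bursts.} Condition on $\mathcal F_{t_i}$, which determines the embeddings at $i$ and their hidden rates. Fix an embedding $f$. For $g\in(0,1)^k$, let $s_0=t_i$ and $s_x=s_{x-1}+\eps g_x$. Call $g$ \emph{planned} if there is a point on $(f(\pi(x)),f(x))$ at time $s_x$ for every $x\ne0$. Call $g$ \emph{clean} if, in addition, for each $j$ there is no point during $(s_{j-1},s_j)$ on the directed edges whose rates are summed in $m_j$. By the Mecke formula, clean vectors have intensity
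\begin{equation}\label{eq:dens}
\omega(T)\,\eps^k\exp\Big(-\eps\sum_{j=1}^k g_jm_j\Big)\,dg .
\end{equation}
At most one vector is clean. Indeed, suppose two planned vectors first differ at coordinate $j$. The earlier of the two points on $(f(\pi(j)),f(j))$ prevents the other vector from being clean.

Let $\mathcal N$ be the set of directed edges having an endpoint in $f(T)$ or adjacent to $f(T)$, so $|\mathcal N|\le Ck$. Suppose $g$ is planned and there is at most one further point on $\mathcal N$ during $(t_i,t_i+k\eps)$. We claim that $f$ is a burst with gaps $g$ if and only if $g$ is clean.

Both statements are true if there is no further point before $s_k$. Otherwise, let the point lie on $(u,u')$ during $(s_{j-1},s_j)$, and put $A=\{0,\dots,j-1\}$. Until then, only the planned points have changed the state of $f(T)$ or its neighbors. The further point therefore disrupts the burst in exactly the following cases.
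\begin{itemize}
\item $u'=f(x)$ with $x\notin A$, and $u\notin f(T)$ held a coupon just after $t_i$.
\item $u'=f(x)$ with $x\notin A$, and $u=f(y)$, where $y\in A$ has fewer than $c$ children in $A$.
\item $u'\notin f(T)$ is unenrolled, and $u=f(y)$, where $y\in A$ is full and has fewer than $c$ children in $A$.
\end{itemize}
A vertex that is not full can spare one coupon, so there is no other case. These are the edges counted in \eqref{eq:m}, which proves the claim.

Two further points occur with probability at most $(Ck^2\eps)^2$. By the Mecke formula again, the expected number of vectors $g$ for which exactly one of the two statements in the claim holds is at most $Ck^4\eps^{k+2}$.

Let $X_i^*$ be the sum of $\chi(g)$ over all bursts rooted at $i$ in the completed process. Let $X_i$ be the sum of $\chi(g)$ over embeddings at $i$ and their clean vectors. We have shown that
\begin{equation}\label{eq:sub}
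\E\big[\,|X_i^*-X_i|\mid\mathcal F_{t_i}\big]\le e^{CK}\eps^{k+1},\qquad |X_i|\le6\Delta^k/\eps .
\end{equation}

\emph{Step 2: the mean.} The exponential in \eqref{eq:dens} is $1-\eps\sum_jg_jm_j+O(k^4\eps^2)$. Also $\int_0^1(1/2-g)\,dg=0$ and $\int_0^1g(1/2-g)\,dg=-1/12$. Therefore
\[
\eps^{-k}\,\E[X_i\mid\mathcal F_{t_i}]=\omega(T)\sum_{f\text{ at }i}\xi(f)+O(e^{CK}\eps),
\]
where $\xi=1$ for the first choice of $\chi$, and $\xi=m_j$ for the second.

\emph{Step 3: fluctuations.} For $i\in V$, let $Y_i=X_i-\E[X_i\mid\mathcal F_{t_i}]$ if $i\in R'$, and $Y_i=0$ otherwise. Membership in $R'$ is decided by time $t_i$. Apart from $\mathcal F_{t_i}$, $Y_i$ depends only on later points on edges with an endpoint within distance $k$ of $i$.

If $i$ and $i'$ are more than $2k+1$ apart in $G$, these two sets of edges are disjoint. On the event $t_i<t_{i'}<\infty$, condition on $\mathcal F_{t_{i'}}$ and on all later points on the edges near $i$. Then $Y_i$ is determined and $Y_{i'}$ has mean zero. The same holds with the roles reversed, so $\E Y_iY_{i'}=0$. For the remaining pairs, use $|Y_iY_{i'}|\le(Y_i^2+Y_{i'}^2)/2$. Since $|R'|\le n$, \eqref{eq:sub} gives
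\[
\E\Big(\sum_iY_i\Big)^2\le\Delta^{2k+2}\sum_i\E Y_i^2\le e^{CK}n\eps^{-2}.
\]
By \eqref{eq:scales}, $\E|\sum_iY_i|/(n\eps^k)\le e^{CK}\eps$.

\emph{Step 4: the end of the study.} The at most $2n\sqrt\eps$ roots in $R\setminus R'$ contribute at most $e^{CK}\sqrt\eps$ to $\av{\xi}_T$. Combining this with Steps 1--3,
\[
\E\Big|\frac1{n\eps^k}\sum_{i\in R'}X_i^*-\av{\xi}_T\Big|\le e^{CK}\sqrt\eps .
\]
By Markov's inequality and a union bound, all these differences are at most $\eta$, except with probability $e^{CK}\eps^{1/4}$.

Finally, every burst rooted in $R'$ is observed unless the last $\lceil n\sqrt\eps\,\rceil$ enrollments occur within time $K\eps$ of the preceding one. Before $\tau$, the total recruitment rate is at most $\Delta n$. By Markov's inequality, this exception has probability at most $\Delta K\sqrt\eps$. The two exceptional probabilities sum to at most $\eps^{1/5}/3$.
\end{proof}

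\begin{proof}[Proof of Proposition \ref{p:alg}]
(a) The stage $A\cup\{x,y\}$ is a union of two paths from the root. In each of the four stages in \eqref{eq:kink}, every vertex therefore has at most two children, which is fewer than $c$. For each such stage $S$,
\[
m(S)=\sum_{u\notin S}\kappa_u+\sum_{u\in S,\ u\text{ full}}o_u+\sum_{u\in S,\ u'\notin S}\ell_{uu'} .
\]
The first two sums cancel in \eqref{eq:kink}. In the third, only the pair $\{x,y\}$ survives, and it contributes $\ell_{xy}+\ell_{yx}=2\ell_{xy}$.

(b) Since $v$ is not full, every full vertex has all its children in $T\setminus\{w\}$. Hence
\[
m(T\setminus\{w\})=\kappa_w+\lambda_{ab}+\sum_{y\notin\{v,w\},\ y\text{ not full}}\ell_{yw}.
\]
Each $y$ in this sum is either incomparable with $w$ or a proper ancestor of $v$. In the second case, $\av{\ell_{yw}}_T=\av{\ell_{vw}}_{T_y}$, because both equal
\[
\frac{\omega(T\setminus\{w\})}n\sum_{i\in R}\ \sum_f\ \sum_u\lambda(f(v),u)\,\lambda(f(y),u).
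\]
Here $f$ ranges over embeddings of $T\setminus\{w\}$ at $i$, and $u$ over vertices outside the image of $f$ with $Z_u=z_w$ and $t_u>t_i$. Averaging the formula for $m(T\setminus\{w\})$ now gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ext}]
Fix $T$. Consider all injective maps $\psi:T^z\to V$, for all $z$, that preserve traits and map edges to edges. Let $u_\psi$ be the image of the new root, and put $\lambda_\psi=\lambda(u_\psi,\psi(0))$. Call $\psi$ \emph{open} at time $t$ if, just before $t$, $u_\psi$ holds a coupon and no vertex of $\psi(T)$ is enrolled. Let $\Lambda_\psi(t)\le K\Delta$ be the total rate at which vertices of $\psi(T\setminus\{0\})$ are being recruited just before $t$.

Define two increasing processes, started at zero and stopped at $\tau$.
\begin{itemize}
\item $N_1$ increases by $\lambda_\psi$ when a vertex of $\psi(T\setminus\{0\})$ is recruited while $\psi$ is open.
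\item $N_2$ increases by $\Lambda_\psi(t)$ when $u_\psi$ recruits $\psi(0)$ at a time $t$ when $\psi$ is open.
\end{itemize}
Increments from different maps are added. Both processes have compensator
\[
\sum_\psi\int_0^{t\wedge\tau}\lambda_\psi\Lambda_\psi(s)\,\ind{\psi\text{ is open at }s}\,ds .
\]
So $N_2-N_1$ is a martingale. It has at most $n$ jumps. Each is at most $e^{CK}$ in size, since a given vertex lies in the image of at most $q(K+1)\Delta^K$ maps. The final values thus satisfy $\E(N_2-N_1)^2\le ne^{CK}$.

Every embedding of $T$ at $i\in R$ extends to a map $\psi$ in which $u_\psi$ is the recruiter of $i$. This map is open at $t_i$, and $\sum_{x\ne0}\kappa_x\le\Lambda_\psi(t_i)$. Therefore
\[
\sum_{x\ne0}\av{\kappa_x}_T\le\omega(T)N_2/n .
\]
On the other hand, each map contributes to $N_1$ at most once. If it does, then either $u_\psi$ is a seed or $\psi$ is an embedding of $T^z$ at $u_\psi\in R$. Since $\omega(T)\lambda_\psi=\omega(T^z)$,
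\[
\omega(T)N_1/n\le\sum_zB(T^z)+\Delta^K|M|/n .
\]
The last term is at most $\eta/2$. By Chebyshev's inequality and a union bound, $|N_2-N_1|\le\eta n/2$ for all $T$, except with probability $e^{CK}/(n\eta^2)\le\eps^{1/5}/3$.
\end{proof}

Two lemmas prepare for Proposition~\ref{p:good}. A \emph{fresh pair} is an ordered pair $(v,w)$ of adjacent vertices with $v\in R$ and $t_w>t_v$. It is \emph{contested} if some neighbor of $w$ other than $v$ holds a coupon immediately after $t_v$. It is \emph{free} if $w$ is not a descendant of $v$ in the recruitment forest of the completed process.

Each edge of $E_{SU}$ that does not touch a seed gives exactly one fresh pair, and every fresh pair arises in this way. Let $B_{ab}$ be the sum of $B(T)$ over the one-edge patterns of type $\{a,b\}$. Then
\begin{equation}\label{eq:edge}
\lambda_{ab}\big(e_{ab}-\Delta|M|/n\big)\le B_{ab}\le\lambda_{ab}e_{ab}.
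\end{equation}

\begin{lem}\label{l:free}
Let $\theta=\lambda_0/(2\Delta)$. With probability at least $1-\eps^{1/5}/3$, for every type, the number of free pairs is at least $\theta$ times the number of contested pairs, minus $\eta n$.
\end{lem}

\begin{proof}
Fix a type. For each contested pair $(v,w)$, choose at time $t_v$, by a fixed rule, a neighbor $y\ne v$ of $w$ who holds a coupon. The pair is \emph{pending} until $w$ is recruited or $y$ spends its last coupon. In the completed process, one of these eventually happens. Call the pair a \emph{success} if it ends with $y$ recruiting $w$. A success is free, because $y$ was enrolled before $v$.

A pending pair ends at rate at most $2\Delta$, and succeeds at rate at least $\lambda_0$. So the number of successes minus $\theta$ times the number of endings has nonnegative drift. This process has at most $\Delta n$ jumps. Each is at most $2\Delta^2$ in size, since one recruitment ends at most $\Delta+\Delta^2$ pairs. Its martingale part therefore has variance at most $Cn$. Chebyshev's inequality and a union bound over types give a failure probability of at most $C/(n\eta^2)$.
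\end{proof}

\begin{lem}\label{l:probes}
Let $J$ be an integer with $1\le J\le n/(\Delta|M|)$. Suppose there are at least $\beta n$ free pairs of type $\{a,b\}$, and that $\mu=\beta J/(8\Delta)\ge1$. Then some pattern $T$ with at most $2\Delta J$ vertices has at least $\sqrt\mu/4$ probes of type $\{a,b\}$ and satisfies $B(T)\ge e^{-C_1J}$.
\end{lem}

\begin{proof}
Greedily select at least $\beta n/(2\Delta)$ of the free pairs, no two sharing a vertex. We use only these pairs below.

The recruitment forest restricted to $R$ has at most $\Delta|M|\le n/J$ trees. We cut it into connected pieces. As long as possible, take a deepest vertex whose remaining subtree has at least $J$ vertices, and remove that subtree. It has at most $1+\Delta(J-1)\le\Delta J$ vertices. What is finally left of each tree forms one more piece. There are at most $2n/J$ pieces.

Assign each pair $(v,w)$ to the piece containing $v$. Call a piece \emph{rich} if it receives at least $\mu$ pairs. The other pieces receive at most $2n\mu/J=\beta n/(4\Delta)$ pairs in total, and no piece receives more than $\Delta J$. Hence there are at least $\beta n/(4\Delta^2J)$ rich pieces.

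Fix a rich piece with root $i$, and let $r=\lceil\sqrt\mu\,\rceil$. We build a pattern embedded at $i$.

\emph{Case 1: some downward path from $i$ in the piece contains $w$ for at least $r$ of the piece's pairs $(v,w)$.} For such a pair, $v$ is not on the path. It is not an ancestor of $w$ because the pair is free, and it is not a descendant of $w$ because $t_v<t_w$. In particular $v\ne i$, so $t_v>t_i$. Take the path and attach each such $v$ as a leaf below its $w$. Every vertex then has at most two children, so the attached leaves are probes. There are at least $\sqrt\mu$ of them.

\emph{Case 2: there is no such path.} Color the piece's pairs in increasing order of $t_v$. Give $(v',w')$ a color different from that of every pair $(v,w)$ for which $w$ lies on the path from $i$ to $v'$. There are fewer than $r$ such pairs. All have been colored already, since $t_v<t_w\le t_{v'}$. So $r$ colors suffice, and some color class has at least $\mu/r\ge\sqrt\mu/2$ pairs.

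Let $S$ be the union of the paths from $i$ to the vertices $v$ of this class. By the coloring, $S$ contains none of the class's vertices $w$. Every childless vertex of $S$ is one of the $v$'s, and a rooted tree has more childless vertices than vertices with two or more children. Hence at least half of the $v$'s have at most one child in $S$. Attach to each of these its partner $w$, which satisfies $t_w>t_v\ge t_i$. These parents now have at most two children, so we obtain at least $\sqrt\mu/4$ probes. Every other vertex has at most $c$ children, because $S$ lies in the recruitment forest.

In both cases the pattern has at most $2\Delta J$ vertices. Different pieces have different roots. By the pigeonhole principle, one pattern $T$ is embedded at the roots of at least a fraction $(4q)^{-2\Delta J}$ of the rich pieces. Thus
\[
B(T)\ge\Big(\frac{\lambda_0}{4q}\Big)^{2\Delta J}\frac{\beta}{4\Delta^2J}\ge e^{-C_1J},
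\]
where the last step uses $\beta\ge8\Delta/J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:good}]
Work on the events of Proposition~\ref{p:ext} and Lemma~\ref{l:free}, and fix a type with $e_{ab}\ge\delta$.

Suppose first that at most $\delta n$ pairs of this type are contested. By \eqref{eq:edge}, some one-edge pattern of this type has $B(T)\ge\lambda_0e_{ab}/4\ge2\sqrt\eta$. Its leaf $w$ is a probe. We have $\kappa_w\le\Delta$, and $\kappa_w=0$ unless the embedded pair is contested. So $\av{\kappa_w}_T\le\Delta\delta$, which gives the result.

Otherwise, there are at least $\theta\delta n/2$ free pairs. Apply Lemma~\ref{l:probes} with $\beta=\theta\delta/2$ and $J=\lfloor\gamma K\rfloor$, where the constant $\gamma\in(0,1)$ is chosen below. Since $K$ is of order $\delta^{-3}$, $\mu$ is of order $\delta^{-2}$, and the hypotheses hold for large $L$. We obtain a pattern with at least $1/(C\delta)$ probes of type $\{a,b\}$ and $B(T)\ge e^{-C_1J}$.

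While some trait $z$ has $B(T^z)>2\Delta B(T)$, replace $T$ by $T^z$. This preserves the probes and increases $B(T)$. It also at least doubles $B(T)/\Delta^k$, where $k$ is the number of edges, and this ratio never exceeds $1$. The procedure therefore stops after at most
\[
\log_2\big(\Delta^{2\Delta J}e^{C_1J}\big)\le C_2J
\]
steps. The constant $C_2$ does not depend on $\gamma$. Take $\gamma=1/(4\Delta+2C_2)$, so that the final pattern has at most $K/2\le K-1$ edges.

The final pattern has $B(T)\ge e^{-C_1K}\ge2\sqrt\eta$ by \eqref{eq:scales}. Proposition~\ref{p:ext} and the stopping rule give
\[
\sum_{x\ne0}\av{\kappa_x}_T\le2q\Delta B(T)+\eta\le(2q\Delta+1)B(T).
\]
One of its probes of type $\{a,b\}$ therefore has $\av{\kappa_w}_T\le C\delta B(T)$. Since $e_{ab}\le\Delta$, this suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The events of Propositions \ref{p:burst} and \ref{p:good} hold together with probability at least $1-\eps^{1/5}=1-\exp(-\sqrt L/5)$. Work on their intersection.

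Each average $\av{\ell_{xy}}$ in \eqref{eq:D} is estimated with error at most $2\eta$, so $|\hat D-D|\le(2K+1)\eta$. If $\hat B(T)\ge\sqrt\eta$, then $B(T)>0$, and \eqref{eq:key} gives $0\le D/B\le1+\Delta$. Therefore
\[
\Big|\frac{\hat D}{\hat B}-\frac DB\Big|\le\frac{|\hat D-D|+(D/B)|\hat B-B|}{\hat B}\le(2K+2+\Delta)\sqrt\eta\le\delta .
\]
By \eqref{eq:key}, it follows that $\hat\lambda_{ab}\ge\lambda_{ab}-\delta\ge\lambda_0/2$ for every type. Also $|\hat B_{ab}-\lambda_{ab}e_{ab}|\le3\eta$, by \eqref{eq:edge}.

If $e_{ab}<\delta$, these two facts give $0\le\hat e_{ab}\le2(\delta+3\eta)/\lambda_0$, so $|\hat e_{ab}-e_{ab}|\le C\delta$.

If $e_{ab}\ge\delta$, the pattern in Proposition~\ref{p:good} has $\hat B(T)\ge\sqrt\eta$, so it enters the minimum defining $\hat\lambda_{ab}$. Hence $\hat\lambda_{ab}\le\lambda_{ab}+C\delta/e_{ab}+\delta$. As $e_{ab}\le\Delta$, this proves the bound for $\hat\lambda_{ab}$. Finally,
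\[
|\hat e_{ab}-e_{ab}|\le\frac{|\hat B_{ab}-\lambda_{ab}e_{ab}|+e_{ab}|\lambda_{ab}-\hat\lambda_{ab}|}{\hat\lambda_{ab}}\le C\delta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) We have $|E_{SU}|/n=\sum_{a\le b}e_{ab}$ and $|E_S|=\sum_{i\in V_R}d_i-|E_{SU}|$. If $n$ subjects are enrolled, then $|E_{SU}|\ge n-|M|$, so the denominator of $H$ is bounded away from zero.

(b) All rates are now estimated with error at most $C\delta$. The claims for $\phi_{ab}$ and $\rho$ follow by substitution. Let $\Gamma$ and $W$ count the triangles and the two-edge paths that meet $V_R$. The clustering coefficient is $3\Gamma/W$.

For each ordered triple of traits $(z_0,z_1,z_2)$, let $P$ be the pattern in which $0$ has children $1$ and $2$, and let $Q$ be the chain $0,1,2$. Classify each triangle or path that contains no seed by its earliest enrolled vertex. Summing over triples,
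\begin{align*}
\frac\Gamma n&=\frac12\sum\frac{\av{\ell_{12}}_P}{\omega(P)\lambda_{z_1z_2}}+O(|M|/n),\\
\frac Wn&=\frac12\sum\frac{B(P)}{\omega(P)}+\sum\frac{B(Q)}{\omega(Q)}+O(|M|/n).
\end{align*}
By Proposition~\ref{p:burst}, equation \eqref{eq:kink} and Theorem~\ref{thm:main}, every term is estimated with error at most $C\delta$.

It remains to bound $W$ below. We have $|V_R|\ge\alpha n/\Delta$. All but at most $(\Delta+1)|M|$ subjects form a two-edge path with their recruiter and their recruiter's recruiter, and these paths are distinct. Thus $W\ge\alpha n/(2\Delta)$ for large $L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:limits}]
(a) Place one seed at the end of a path with $n$ vertices, all with trait $1$. Form $\lfloor(|M|-1)/4\rfloor$ groups of four seeds with traits $1,1,2,2$, and leave any other seeds isolated. In the first network, join each group by two disjoint concordant edges. In the second, use two disjoint discordant edges. The degrees agree, and none of these edges can carry a recruitment.

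(b) Use a rooted tree of depth $n$ in which every non-leaf has $d$ children. The root has trait $1$ and is the seed. In the first model, $d/3$ of each vertex's children share its trait, and $\lambda_{11}=\lambda_{22}=1$, $\lambda_{12}=1/2$. In the second, $2d/3$ share its trait, and $\lambda_{11}=\lambda_{22}=1/2$, $\lambda_{12}=1$. The values of $H$ and $\phi$ are as stated, and the observed degrees agree.

Given the observed past, each coupon holder recruits each trait at a rate in $[d/3-2,\,d/3]$ under both models. Let $r_j$ and $r_j'$ be the two rates of the $j$th possible next event. The Kullback--Leibler divergence for the next event and its time is
\[
\frac{\sum_j\{r_j\log(r_j/r_j')-r_j+r_j'\}}{\sum_jr_j}\le\max_j\frac{(r_j-r_j')^2}{r_jr_j'}\le\frac{144}{d^2},
\]
using $\log x\le x-1$ and $d/3-2\ge d/6$. By the chain rule, the total divergence is at most $144n/d^2$. Pinsker's inequality completes the proof.
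\end{proof}

\end{document}
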